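# THE SECOND ORDER STEEPEST DESCENT METHOD AND THE CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Second Order Steepest Descent method (SOSD) of Ben-Tal and De Hulsters searches along a parabola built from the Newton and steepest descent directions. We ask how much of the sensitivity of steepest descent to the condition number $\kappa$ it inherits. For strictly convex quadratics in $n\ge2$ variables, fixed parameters and fixed relative accuracy, we determine the worst case number of iterations up to constant factors. It is $\min\{\kappa,R\}+\min\{n,\log\log\kappa\}$ with exact search, and $\sqrt R+\min\{n,\log\log\kappa\}$ with Goldstein search. Here $R\ge1$ bounds the initial distance to the solution, in a unit set by the parameters. In particular, in fixed dimension the count is bounded independently of $\kappa$. In contrast, the linesearch-free version (the $\alpha$-method, with its usual stepsize) needs order $\kappa$ iterations. For exact search we extend the doubly logarithmic dependence on $\kappa$ to self-concordant functions.

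## Introduction

Let $f:\mathbb R^n\to\mathbb R$ have gradient $g$ and positive definite Hessian $H$. Ben-Tal and De Hulsters [2] proposed to minimize $f$ by the iteration

$$\text{(SOSD)}\qquad x\leftarrow x+td+\tfrac12t^2z,\qquad d=-\beta\frac{\|g\|}{g^TH^{-1}g}H^{-1}g,\qquad z=-\alpha\frac{g}{\|g\|}.$$

We study the three versions which they tested.

* **SOSD-E.** The parameters $\alpha,\beta>0$ are fixed, and $t>0$ minimizes $f$ along the parabola.
* **SOSD-I.** The parameters are fixed, and $t$ satisfies the Goldstein rule
$$\sigma\le\gamma(t):=\frac{f(x+td+\frac12t^2z)-f(x)}{t\,g^Td}\le1-\sigma\qquad(0<\sigma<1/2).$$
The trial value $t=g^TH^{-1}g/(\beta\|g\|)$ is taken if it satisfies the rule. Otherwise any admissible $t$ may be taken.
* **The $\alpha$-method.** Here $t=\|g\|$ and $\beta=\rho\alpha$, with $\rho>0$ fixed. At each iteration $\alpha$ is chosen so that $t$ is the exact stepsize for the quadratic model of $f$.

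The convergence theory in [2] is asymptotic. For a quadratic it gives a quadratic rate, with a constant bounded independently of the condition number $\kappa$, but it does not say when this rate sets in. The wait might be long. The parabola generally misses the Newton point, and its term $z$ is the direction that makes steepest descent (SD) zigzag for order $\kappa$ iterations [1], [5]. *Does SOSD inherit this defect?*

The parameters affect the parabola only through

$$c=\frac{\alpha}{2\beta^2},$$

and we measure the initial distance by a number $R\ge\max\{1,c\|x_0-x^*\|\}$. Table 1 gives the answer for quadratics.

**Table 1.** Worst case number of iterations needed to reduce $f-f^*$ by a fixed factor $\varepsilon\le1/2$ on strictly convex quadratics ($n\ge2$, $\kappa\ge4$), up to constants depending on $\varepsilon$ and $\sigma$.

| Method | Iterations |
|---|---|
| SD, exact search (classical) | $\kappa$ |
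| SOSD-E | $\min\{\kappa,R\}+\min\{n,\log\log\kappa\}$ |
| SOSD-I | $\sqrt R+\min\{n,\log\log\kappa\}$ |
| $\alpha$-method | $\kappa$ |

For fixed $R$, the two versions with a search thus pay only $\log\log\kappa$ for ill-conditioning, and no stepsize rule that decreases $f$ can avoid this price. When $\kappa\ge R$, the inexact search depends on $R$ quadratically better than the exact one. The $\alpha$-method, although its steps are exact, is as slow as SD in the worst case.

The mechanism is a feedback. The weight of $z$ relative to $d$ is governed by $\eta=c\,g^TH^{-1}g/\|g\|$. When large curvature forces a short step, the term $z$ overshoots and makes the gradient *larger*. This lowers $\eta$, so the method switches off its own steepest descent component. For SOSD-E on any strictly convex quadratic we find

$$\eta_{k+1}\le\eta_k^2 ,$$

whatever the Hessian. The $\alpha$-method resets $c$ at every step and loses the feedback.

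Section 1 analyzes a single step. Sections 2 and 3 prove the upper and lower bounds of Table 1. Quadratics, which Newton's method solves in one step, isolate the cost of the term $z$. Section 4 shows that the feedback also operates for SOSD-E on self-concordant functions.

The method was developed further in [3], whose text we have not been able to consult. We know of no earlier iteration count for SOSD. The closest results known to us are the following. Donnini, Lapucci and Mansueto [4] prove an $O(\varepsilon^{-2})$ bound on nonconvex functions for a different family of parabolic searches. Their bound depends polynomially on constants comparing the directions with the gradient. Shea and Schmidt [8] obtain the global rates $1-\kappa^{-2}$ for Newton's method with exact search and $1-\kappa^{-1}$ for a gradient–Newton hybrid, on smooth strongly convex functions. Their methods can take the pure Newton step, so our question does not arise for them. That inexact steps can help SD on quadratics was observed by Raydan and Svaiter [7]. In Section 3 we adapt the tridiagonal construction familiar from lower bounds for first order methods [6, Section 2.1].

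## §1. ONE STEP ON A QUADRATIC FUNCTION

At a point with $g\ne0$ put

$$u=\frac g{\|g\|},\quad E=g^TH^{-1}g,\quad h=\frac E{\|g\|},\quad \eta=ch,\quad \mu=u^THu,\quad M=\frac{h\mu}{\|g\|}.$$

Replace $t$ by $s=\beta t/h$, and write

$$\xi=\eta s,\qquad \tau=\eta s^2,\qquad a=1-s-\tau .$$

The parabola becomes

$$x(s)=x-sH^{-1}g-\tau hu,\tag{1.1}$$

and the trial step of SOSD-I is $s=1$. A subscript $+$ refers to the next iterate.

In Sections 1–3, $f(x)=\frac12y^TQy$, where $y=x-x^*$ and $Q$ is symmetric positive definite with condition number at most $\kappa$. We disregard steps with $x_+=x^*$, since they end the run. We have $E=2f$ and $h=u^Ty$, so $\eta\le c\|y\|$. The Cauchy–Schwarz and Kantorovich inequalities [5] give

$$1\le M\le\frac{(\kappa+1)^2}{4\kappa}\le\kappa .$$

Let $\Lambda=\|Qu\|^2/\mu$, so that $\Lambda\ge\mu$. From $y_+=(1-s)y-\tau hu$ and $g_+=(1-s)g-\tau hQu$ we obtain

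$$\phi:=E_+/E=(1-s)^2-2(1-s)\tau+\tau^2M=a^2+\tau^2(M-1),\tag{1.2}$$

$$\|y_+\|^2=a^2h^2+(1-s)^2\|y-hu\|^2,\tag{1.3}$$

$$u^Tg_+=-\psi\|g\|,\qquad\text{where }\psi:=\tau M-(1-s),\tag{1.4}$$

$$G^2:=\|g_+\|^2/\|g\|^2=\psi^2+\tau^2M^2(\Lambda/\mu-1).\tag{1.5}$$

If $c$ is fixed and $\psi>0$, it follows that

$$\eta_+=\eta\phi/G\le\eta\phi/\psi .\tag{1.6}$$

By (1.2), every step that decreases $f$ has $s+\tau<2$.

**Lemma 1.** The function $\phi(s)$ has exactly one stationary point $s>0$, its minimizer. There $a>0$, and

$$\tau(M-1)=a\Big(1+\frac1{2\xi}\Big),\qquad \phi=a\Big(1-\frac s2\Big),\qquad \psi=\frac a{2\xi},\tag{1.7}$$

$$\|y_+\|\le(1-s)\|y\|,\qquad \phi\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .\tag{1.8}$$

For SOSD-E, consequently,

$$\eta_+\le s(2-s)\,\eta^2\le\min\{\eta^2,\,2\xi\eta\}.\tag{1.9}$$

**Proof.** We have $\phi'=-2a(1+2\xi)+4\tau\xi(M-1)$. This vanishes exactly when $a=2\tau\xi(M-1)/(1+2\xi)$. As $s$ grows, the left side decreases from $1$ to $-\infty$, and the right side is nondecreasing from $0$. Hence the root is unique. The case $M=1$ gives $x_+=x^*$, so we may assume $M>1$, and then $a>0$.

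The first identity in (1.7) is the stationarity equation. Substituting it in $\phi=a^2+\tau^2(M-1)$ and in $\psi=\tau(M-1)-a$ gives the other two. Then (1.6) gives (1.9).

The first inequality in (1.8) follows from (1.3) and $0<a<1-s$. For the second, take $s'\in(0,1)$ with $\psi(s')=0$. By (1.2), $\phi(s')=(1-s')^2(1-1/M)\le1-4\kappa/(\kappa+1)^2$. ∎

Relations (1.7) and (1.8) concern a single step, so they hold for the $\alpha$-method as well.

**Lemma 2.** Every step of SOSD-I has the following properties.

(i) $\|y_+\|^2\le(1-2\sigma s)\|y\|^2$.

(ii) If $s\le\sigma$, then $\psi\ge\phi+\sigma/\xi$ and $\eta_+\le\eta/(1+\sigma/\sqrt{2\eta})$.

(iii) Let $K=2/(\sigma^3(1-2\sigma))$. If $\eta\le1/(16K)$, then $\phi\le K\xi\psi$.

**Proof.** Since $t\,g^Td=-sE$, we have $\phi=1-2\gamma s$, where $\gamma\in[\sigma,1-\sigma]$.

(i) We have $a^2\le\phi\le1-2\sigma s$. If $s\le1$, then $(1-s)^2\le1-s\le1-2\sigma s$. If $s>1$, then $(1-s)^2\le a^2$. Now apply (1.3).

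(ii) Eliminating $M$ between (1.2) and (1.4), and using $\phi=1-2\gamma s$, gives

$$\xi(\psi-\phi)=\Big(1-\frac\tau2\Big)2(1-\gamma)+\frac\tau2\,2\gamma-s .$$

Since $0<\tau<2$, the right side is at least $2\sigma-s\ge\sigma$. By (1.6) and $\phi<1$, we get $\eta/\eta_+\ge1+\sigma/\xi$. Finally $\xi=\sqrt{\eta\tau}\le\sqrt{2\eta}$.

(iii) If $s\le\sigma$, then $\xi\psi\ge\sigma\ge1/K$ by (ii). If the trial step is accepted, then $\phi=\eta^2M=\xi\psi$.

In the remaining case $s>\sigma$ and the trial step was rejected. Its Goldstein quotient is $(1-\eta^2M)/2<1-\sigma$, so rejection means $\eta^2M>1-2\sigma$. Therefore

$$\xi\psi\ge\xi\tau M-\xi=s^3\eta^2M-\xi\ge2/K-2\eta\ge1/K.\qquad∎$$

## §2. UPPER BOUNDS FOR A QUADRATIC FUNCTION

Let $N_E$ and $N_I$ be the largest numbers of iterations that SOSD-E and SOSD-I can need to reach $f(x_k)\le\varepsilon f(x_0)$. The maximum is over all quadratics in $n$ variables with condition number at most $\kappa$, and all starting points with $c\|y_0\|\le R$. Define $N_\alpha$ in the same way for the $\alpha$-method, with no restriction on the starting point.

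**Theorem 1** [Upper Bounds]. Let $R\ge1$ and $0<\varepsilon\le1/2$, and put

$$T=\min\{\,n+\log_2\log_2(1/\varepsilon),\ \log_2\log_2(\kappa/\varepsilon)\,\}.$$

Then, with $C_\sigma$ depending only on $\sigma$,

$$N_E\le4R+T+4,\qquad N_I\le C_\sigma\sqrt R+T,\qquad \max\{N_E,N_\alpha\}\le1+\frac\kappa4\ln\frac1\varepsilon .$$

We first treat the final phase, which is common to the two searches. Set $K=2$ for SOSD-E, take $K$ from Lemma 2 for SOSD-I, and let $\eta_*=1/(16K)$. By (1.7) and Lemma 2(iii), both methods satisfy

$$\eta\le\eta_*\quad\Longrightarrow\quad 0<\phi\le K\xi\psi .\tag{2.1}$$

**Lemma 3.** If $\eta_0\le\eta_*$, then either method reaches $f(x_k)\le\varepsilon f(x_0)$ within $T+2$ iterations.

**Proof.** Put $\zeta=2K\eta$. By (2.1), (1.6) and $s<2$, we have $\zeta_+\le\zeta^2$ and $\phi\le\zeta\psi$. Hence

$$\zeta_j\le8^{-2^j},\qquad \phi_j\le8^{-2^j}\psi_j\qquad(j\ge0).\tag{2.2}$$

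Since $\psi\le\tau M+1\le3\kappa$, we get $\phi_j\le\kappa2^{-2^j}$. This is at most $\varepsilon$ for $j=\lceil\log_2\log_2(\kappa/\varepsilon)\rceil$, which proves the bound in terms of $\kappa$.

Call a step *stiff* if $\psi\ge2$. We claim that at most $n$ consecutive steps can be stiff. In a stiff step $|\tau M-\psi|<1$, and so

$$\psi/2\le\tau M\le2\psi,\qquad M\ge1/\tau\ge1/(4\eta).$$

By (1.5) and $\Lambda\ge\mu$,

$$G\ge\psi,\qquad G^2\ge\tau^2M^2\Big(\frac\Lambda\mu-\frac34\Big)\ge\frac{\tau^2M^2\Lambda}{4\mu}.$$

Suppose that the next step is stiff too, so that $M_+\ge1/(4\eta_+)$. Use $\mu=cM\|g\|/\eta$, then $\eta_+=\eta\phi/G$, and then $\phi^2\le K^2\eta\tau\psi^2$. This gives

$$\mu_+=\mu\,\frac{M_+G\eta}{M\eta_+}\ \ge\ \frac{\mu G^3}{4M\eta\phi^2}\ \ge\ \frac{\tau M\Lambda}{16K^2\eta^2\psi}\ \ge\ \frac{\Lambda}{8\zeta^2}\ \ge\ 8\Lambda .$$

Thus the intervals $[\mu_k/2,\,2\Lambda_k]$ belonging to a run of stiff steps are pairwise disjoint.

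Each of these intervals contains an eigenvalue of $Q$. Indeed, give the eigenvalue $\lambda_i$ the probability $\lambda_iu_i^2/\mu$, where the $u_i$ are the coordinates of $u$ in an orthonormal eigenbasis. Then $\lambda$ has mean $\Lambda$, and $1/\lambda$ has mean $1/\mu$. By Markov's inequality, each of the events $\lambda>2\Lambda$ and $\lambda<\mu/2$ has probability less than $1/2$. The claim follows.

Now let $j=\lceil\log_2\log_2(1/\varepsilon)\rceil$. One of the steps $j,\dots,j+n$ is not stiff. By (2.2), that step has $\phi\le2\cdot8^{-2^j}\le\varepsilon$. ∎

**Proof of Theorem 1.** The last bound follows from (1.8), since $(\kappa-1)^2/(\kappa+1)^2\le e^{-4/\kappa}$. For the others, it suffices by Lemma 3 to bound the first index $k_0$ with $\eta_{k_0}\le\eta_*$.

*Exact search.* By (1.8) and $\eta\le c\|y\|$, we have $c\|y_+\|\le c\|y\|-\xi$. Hence $\sum_k\xi_k\le R$. By (1.9) and the arithmetic–geometric mean inequality,

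$$\eta_k\le\eta_0\prod_{j<k}2\xi_j\le R\,(2R/k)^k .$$

For $k=\lceil4R\rceil$ this is at most $R2^{-4R}\le1/16$. One more step gives $\eta\le1/256<\eta_*$. So $k_0\le4R+2$.

*Goldstein search.* Call a step *long* if $s>\sigma$, and *short* otherwise. By Lemma 2(i), an iterate preceded by $j$ long steps satisfies

$$\eta\le c\|y\|\le R_j:=(1-\sigma^2)^jR .$$

By Lemma 2(ii), a short step with $\eta>\eta_*$ satisfies

$$\eta-\eta_+\ge\frac{\sigma\eta}{\sqrt{2\eta}+\sigma}\ge2\omega\sqrt\eta ,$$

where $\omega>0$ depends only on $\sigma$. Such a step lowers $\sqrt\eta$ by at least $\omega$.

Consider the steps of index less than $k_0$ that are preceded by exactly $j$ long steps. They are consecutive, and all but the last are short. There are therefore at most $1+\sqrt{R_j}/\omega$ of them, and there are none unless $R_j>\eta_*$. Consequently

$$k_0\le(\eta_*^{-1/2}+\omega^{-1})\sum_{j\ge0}\sqrt{R_j},$$

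which is a constant multiple of $\sqrt R$. ∎

## §3. LOWER BOUNDS FOR A QUADRATIC FUNCTION

The first example shows that the term $\min\{n,\log\log\kappa\}$ is due to the parabola itself, whatever search is used.

**Theorem 2** [A Stall for Every Descent Rule]. Let $n\ge2$, $c>0$ and $W=2^{11}n^2$. There are a quadratic in $n$ variables, with condition number at most $W^{2^n}$, and a point $x_0$ with $c\|y_0\|\le1$, having the following property. Every SOSD sequence from $x_0$ with positive stepsizes, nonincreasing function values and parameters $\alpha_k/(2\beta_k^2)\ge c$ satisfies

$$f(x_{n-1})>f(x_0)/2 .$$

**Proof.** Let $Q$ be symmetric tridiagonal, with diagonal entries $q_j$ and off-diagonal entries $b_j$ given by

$$q_j=W^{2^j-2}\quad(1\le j\le n),\qquad b_j=\tfrac14\sqrt{q_jq_{j+1}}=\tfrac14Wq_j^{3/2}\quad(1\le j<n).$$

With $Q_0=\operatorname{diag}(q_j)$ we have $\frac12Q_0\preceq Q\preceq\frac32Q_0$. Hence $Q\succeq I/2$, and the condition number is at most $3q_n\le W^{2^n}$. Note also that $q_j\le b_j/4$ and $b_j\le b_{j+1}/4$.

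Use the variable $v=Q^{1/2}y$, for which

$$E=\|v\|^2,\qquad\|g\|^2=v^TQv,\qquad g^TQg=\|Qv\|^2 .$$

Start from $v=(\sqrt2c)^{-1}(1,0,\dots,0)^T$. Then $c^2E_0=1/2$ and $c^2\|y_0\|^2\le2c^2E_0=1$. Each $v_+$ is a linear combination of $v$ and $Qv$. So the last coordinate of $v$ vanishes at the iterates $x_0,\dots,x_{n-2}$.

Consider any $v\ne0$ with $v_n=0$. Let $B=\max_{i<n}b_i|v_i|$ be attained at $i=j$. In

$$(Qv)_{j+1}=b_jv_j+q_{j+1}v_{j+1}+b_{j+1}v_{j+2},$$

each of the last two terms is absent or has modulus at most $B/4$. Thus $\|Qv\|\ge B/2$, and

$$\sum_iq_i^3v_i^2\le16nB^2/W^2\le64n\|Qv\|^2/W^2 .$$

Hölder's inequality now gives

$$\|g\|^6\le\Big(\frac32\sum_i q_iv_i^2\Big)^3\le\frac{27}8E^2\sum_iq_i^3v_i^2\le\frac{216\,n}{W^2}E^2\,g^TQg .$$

Since $M=E\,g^TQg/\|g\|^4$, this says that $M\ge W^2\|g\|^2/(216nE)$. We have $\|g\|^2\ge E/2$ and $\eta\ge cE/\|g\|$. So, as long as $E\ge E_0/2$,

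$$M\ge\frac{W^2}{432n}\ge2^{12}n^3,\qquad \eta^2M\ge\frac{c^2EW^2}{216n}\ge2^{12}n^3 .$$

By (1.2), the condition $\phi\le1$ implies $\tau^2M\le2(s+\tau)$. If $s\ge\tau$, this gives $s^3\le4/(\eta^2M)$. If $\tau>s$, it gives $\tau\le4/M$. In both cases $\max\{s,\tau\}\le1/(8n)$, and

$$\phi\ge a^2\ge1-2(s+\tau)\ge1-\frac1{2n}.$$

By induction, $E_k\ge(1-k/(2n))E_0>E_0/2$ for all $k\le n-1$. ∎

The remaining terms of Table 1 already occur in the plane.

**Theorem 3** [Slow Progress in Two Variables]. There are absolute constants $\kappa_0$ and $C$ such that (i) and (ii) hold for $Q=\operatorname{diag}(1,\kappa)$ with $\kappa\ge\kappa_0$.

(i) SOSD-E, started where $g_0=(\kappa/c)(1,1)^T$, needs at least $\kappa/C$ iterations to halve $f$. This starting point has $c\|y_0\|\le2\kappa$.

(ii) The $\alpha$-method, started where $g_0=2\rho(1,1)^T$, needs at least $\kappa/C$ iterations to halve $f$.

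(iii) For $Q=I$ and $c\|y_0\|=R\ge1$, every run of SOSD-I needs at least $\sqrt R/8$ iterations to halve $f$.

**Proof.** In (i) and (ii) write $g=(p,\pm wp)^T$, and suppose that

$$1\le w\le2,\qquad \tfrac34p_0\le p\le p_0 .\tag{3.1}$$

All $O$-terms below have absolute constants. Direct computation gives

$$M-1=\frac{w^2}{(1+w^2)^2}\,\frac{(\kappa-1)^2}\kappa,\qquad h=\frac{p\,(1+w^2/\kappa)}{\sqrt{1+w^2}} .$$

Consider an exact step with $\xi\ge1$. By (1.7), $s\le\tau=O(1/\kappa)$. Hence $a$, $\phi$ and $p_+/p=1-s-\tau h/\|g\|$ are all of the form $1-O(1/\kappa)$ and less than $1$. Writing out $g^Tg_+=-\|g\|^2a/(2\xi)$ in coordinates gives

$$w_+=\frac1w+\frac1{2\xi}\Big(w+\frac1w\Big)+O(1/\kappa).\tag{3.2}$$

We show for both methods that (3.1) implies $\xi\ge1$ and $1\le w_+\le2$. Since $p$ and $E$ then lose only a fraction $O(1/\kappa)$ per step, (3.1) and $E>E_0/2$ persist for $\kappa/C$ steps.

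(i) Using $\tau=\xi^2/\eta$, the first identity of (1.7) reads

$$J(\xi):=\frac{2\xi^3}{1+2\xi}=\frac{a\eta}{M-1}=a\,\frac{cp}\kappa\,\frac{(1+w^2)^{3/2}}{w^2}\,\big(1+O(1/\kappa)\big).$$

Here $cp/\kappa\in[3/4,1]$, and $(1+w^2)^{3/2}/w^2\in[2.59,2.83]$. The function $J$ is increasing, with $J(3/2)<1.7$ and $J(2)=3.2$. Since $a<1$, we get $\xi<2$.

As $\eta\ge\kappa/5$, it follows that $s=\xi/\eta$ and $\tau=\xi s$ are $O(1/\kappa)$. So $a=1-O(1/\kappa)$, and this gives $\xi>3/2$. The main part of (3.2) therefore lies in $[9/8,\,5/3]$.

(ii) Here $\xi=\alpha t/(2\beta)=\|g\|/(2\rho)\ge\frac34\sqrt2>1$. The main part of (3.2) equals $1/w+(\rho/p)\sqrt{1+w^{-2}}$. Since $p/\rho\in[3/2,2]$, it lies in $[1.05,\,1.95]$.

(iii) For $Q=I$ we have $\eta=c\|y\|$. While $E>E_0/2$, therefore, $\eta\ge R/\sqrt2$ and $s\le\sqrt{2/\eta}\le2/\sqrt R$. Each such step lowers $E$ by $2\gamma sE\le4E_0/\sqrt R$. ∎

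We write $A\asymp B$ if $A/B$ lies between two positive constants depending only on $\varepsilon$ and $\sigma$.

**Theorem 4** [Worst Case Complexity]. Fix $0<\varepsilon\le1/2$. For $n\ge2$, $\kappa\ge4$ and $R\ge1$, and with $L=\log_2\log_2\kappa$,

$$N_E\asymp\min\{\kappa,R\}+\min\{n,L\},\qquad N_I\asymp\sqrt R+\min\{n,L\},\qquad N_\alpha\asymp\kappa .$$

If $R$ is fixed and $\min\{n,L\}\to\infty$, then both $N_E$ and $N_I$ equal $(1+o(1))\min\{n,L\}$.

**Proof.** The upper bounds follow from Theorem 1, since $T\le\min\{n,L\}+O_\varepsilon(1)$.

For the lower bounds, note that an example extends to more variables: repeat an eigenvalue, and let $y_0$ vanish in the new coordinates. Apply Theorem 3(i) with $\min\{\kappa,R/2\}$ in place of $\kappa$, and Theorem 3(ii) and (iii) as stated. Apply Theorem 2 in dimension

$$m=\min\big\{n,\ \lfloor L-\log_2(11+2\log_2L)\rfloor\big\}.$$

For $m\ge2$ its condition number is at most $\kappa$, so $N_E,N_I\ge m$. If a parameter is too small for one of these applications, the corresponding term is bounded, and the trivial bound of one iteration suffices. ∎

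## §4. THE SOSD-E METHOD FOR A SELF-CONCORDANT FUNCTION

Now let $f:\mathbb R^n\to\mathbb R$ be a $C^3$ function with positive definite Hessian and with a minimizer. Assume that $f$ is self-concordant:

$$|D^3f(x)[v,v,v]|\le2\,(v^TH(x)v)^{3/2}.$$

A strongly convex $C^3$ function with Lipschitz Hessian has this property after multiplication by a constant, and such a multiplication does not change the iterates of SOSD-E.

Let $\kappa\ge4$ bound the condition number of $H(x)$ on $\{f\le f(x_0)\}$, and let $D$ be the diameter of $\{f\le f(x_0)+1\}$. In this section

$$R=\max\{1,cD\},\qquad \Delta=f(x_0)-f^*,\qquad L=\log_2\log_2\kappa .$$

**Theorem 5** [Complexity of SOSD-E for Self-Concordant Functions]. There is an absolute constant $C$ such that, for $0<\varepsilon\le1/4$, SOSD-E reaches $f(x_k)-f^*\le\varepsilon$ within

$$C\big[(R+L)(\Delta+\log_2 2R)+L\log_2\log_2(1/\varepsilon)\big]$$

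iterations.

The classical bound for the damped Newton method, which is affine invariant, is $O(1+\Delta+\log\log(1/\varepsilon))$ [6]. For bounded $R$, Theorem 5 is within a factor $O(\log\log\kappa)$ of it.

The proof requires some standard estimates and one lemma. At a point $x$ write $\nu=\sqrt E$, $\delta=f(x)-f^*$ and $\|e\|_*=(e^TH^{-1}e)^{1/2}$. For a displacement $v$ write $r=(v^THv)^{1/2}$. We use the following facts from [6, Section 4.1].

(a) $f(x+v)\ge f(x)+g^Tv+r^2/(2(1+r))$.

(b) If $r\le1/2$, then $f(x+v)\le f(x)+g^Tv+r^2$, $\ H(x+v)\succeq H/4$, and $\|\nabla f(x+v)-g-Hv\|_*\le2r^2$.

(c) $\delta\ge\nu^2/(2(1+\nu))$. If $\nu\le1/2$, then $\delta\le\nu^2$.

At every iterate we have

$$\|g\|\ge\delta/D,\qquad \eta\le2R\nu .\tag{4.1}$$

The first inequality follows from convexity. For the second, (b) shows that $x-H^{-1}g/(2\nu)$ lies in $\{f\le f(x_0)+1\}$. Hence $h\le\|H^{-1}g\|\le2D\nu$.

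**Lemma 4.** There is an absolute constant $C_0\ge1$ with the following property. Suppose that the decrease $\theta=f(x)-f(x_+)$ in a step of SOSD-E satisfies $\theta\le\min\{\nu^2,1/144\}$. Then $s+\tau\le12\theta/\nu^2$, and one of the following holds:

(i) $|a|\le144\sqrt\theta$ and $\nu_+^2\le C_0\sqrt\theta\,\nu^2$;

(ii) $|a|>144\sqrt\theta$, $\ \eta_+\le C_0\xi\eta$, and $|a|\le C_0\sqrt\kappa\,\xi$.

**Proof.** For $v=x(s)-x$ we have

$$\ell:=-g^Tv=\nu^2(s+\tau),\qquad r^2=\nu^2\big((s+\tau)^2+\tau^2(M-1)\big).$$

Both $\ell$ and $r/\ell$ are nondecreasing in $s$. At the exact step, (a) gives $\ell\ge r^2/(2(1+r))$.

Choose $s'<s$ with $\ell(s')=\ell/(4(1+r))$. Then $r(s')\le r/(4(1+r))<1/2$. Comparing the exact step with $s'$ by means of (b) gives

$$\theta\ge\frac\ell{4(1+r)}-\frac{r^2}{16(1+r)^2}\ge\frac\ell{8(1+r)}\ge\frac{r^2}{16(1+r)^2}.$$

Since $\theta\le1/144$, we conclude that $r\le1/2$, $\ell\le12\theta$ and $r^2\le36\theta$. In particular $s+\tau\le12\theta/\nu^2\le12$. By (b),

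$$g_+=g+Hv+e,\qquad\|e\|_*\le2r^2\le72\nu\sqrt\theta .$$

Let $\phi(s)=a^2+\tau^2(M-1)$, as before. Then $\|g+Hv\|_*^2=\nu^2\phi$ and $(g+Hv)^Tx'(s)=\nu^2\phi'/2$. The vector $sx'(s)$ has $H$-norm at most $2r$. The stationarity condition $g_+^Tx'(s)=0$ therefore gives

$$|s\phi'|\le8r^3/\nu^2\le1728\sqrt\theta .$$

The formula for $\phi'$ in Lemma 1 yields the identity $\phi=a(1-s/2)+s\phi'/4$. Hence $\phi\le5|a|+432\sqrt\theta$. Together with (b), this gives an absolute constant $C'$ such that

$$\nu_+^2\le4\|g_+\|_*^2\le C'\nu^2(|a|+\sqrt\theta).\tag{4.2}$$

This proves (i) when $|a|\le144\sqrt\theta$.

Suppose now that $|a|>144\sqrt\theta$. Since $x'(s)=-H^{-1}g-2\xi hu$, stationarity also gives

$$2\xi h\,|u^Tg_+|=|g_+^TH^{-1}g|=|a\nu^2+e^TH^{-1}g|\ge\nu^2|a|/2 .$$

As $\nu^2=h\|g\|$, we obtain $\|g_+\|\ge|a|\,\|g\|/(4\xi)$. Combining this with (4.2),

$$\frac{\eta_+}\eta=\frac{\nu_+^2}{\nu^2}\,\frac{\|g\|}{\|g_+\|}\le8C'\xi .$$

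Finally, (4.2) and $|a|\le11$ give $\|g_+\|/\|g\|\le\sqrt\kappa\,\|g_+\|_*/\nu=O(\sqrt\kappa)$. Hence $|a|=O(\sqrt\kappa\,\xi)$. ∎

**Proof of Theorem 5.** We distinguish two phases.

*Phase 1.* We claim that any block of $\lceil4R\rceil+\lceil L\rceil+2$ steps, starting with gap $\delta$, decreases $f$ by at least $c_0\min\{\delta,1\}$. Here $c_0>0$ is a small absolute constant.

Suppose not, and number the steps of the block from $0$. Throughout the block $\delta_k\ge\delta/2$. By (c), $\min\{\nu_k,1\}^2\ge\frac14\min\{\delta_k,1\}$, so

$$\theta_k\le8c_0\min\{\nu_k,1\}^2 .$$

For $c_0$ small enough, Lemma 4 applies to every step, and gives

$$C_0(s_k+\tau_k)\le96C_0c_0\min\{1,\nu_k^{-2}\}\le\tfrac14\min\{1,\nu_k^{-2}\}.$$

Thus $a_k\ge1/2>144\sqrt{\theta_k}$, and case (ii) holds at every step. By (4.1),

$$\xi_k=\frac{c\,s_k\nu_k^2}{\|g_k\|}\le\frac{12c\,\theta_k}{\|g_k\|}\le\frac{24R\,\theta_k}\delta,\qquad\text{so}\qquad\sum_kC_0\xi_k\le R .$$

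Also by (4.1), $\eta_1\le C_0s_0\eta_0^2\le R^2$. The arithmetic–geometric mean inequality gives $\eta_{k+1}\le R^2(R/k)^k$, which is at most $1/2$ for $k=\lceil4R\rceil$.

Each further step has $\eta_+\le C_0s\eta^2\le\eta^2$. So the last step of the block has $\eta\le2^{-2^L}=1/\kappa$. But case (ii) requires $1/2\le C_0\sqrt\kappa\,s\eta\le\sqrt\kappa\,\eta/4$, a contradiction. This proves the claim.

Consequently, after $O(\Delta+\log_22R)$ blocks we have $\delta\le(42C_0R)^{-4}$.

*Phase 2.* From this point on, (c) gives $\nu\le1/2$ and $\delta\le\nu^2\le3\delta$. Since $\theta\le\delta$, Lemma 4 applies to every step. In case (i),

$$\delta_+\le\nu_+^2\le3C_0\delta^{3/2}\le\delta^{5/4}.$$

In case (ii) put $\zeta=12C_0\eta$. Since $s\le12$, we have $\zeta_+\le\zeta^2$. Moreover $|a|\ge\nu$. This is clear if $|a|\ge1/2$. Otherwise $s+\tau>1/2$, so $\theta\ge\nu^2/24$ and $|a|>144\sqrt\theta>\nu$. Therefore, in case (ii),

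$$\delta\le a^2\le\kappa\zeta^2 .$$

Consider a block of $j+1$ steps, $j=\lceil L\rceil+2$, starting with gap $\delta$. By (4.1), its first step has $\zeta\le24C_0R\sqrt{3\delta}\le\delta^{1/4}$. If all its steps are in case (ii), then

$$\delta_j\le\kappa\zeta_j^2\le\kappa\,\delta^{2^{j-1}}\le\delta^2,$$

because $2^{j-1}\ge2+\log_2\kappa$ and $\delta\le1/2$. If some step is in case (i), the gap falls to at most $\delta^{5/4}$. Either way, the block replaces $\delta$ by at most $\delta^{5/4}$. So $O(\log_2\log_2(1/\varepsilon))$ such blocks suffice. ∎

**Remarks**

(i) Both $R$ and $L$ must appear in Theorem 5. Multiply the quadratics of Theorems 2 and 3(i) by constants so that $\Delta=1$. In the notation of this section, the first then has $R\le3$, and the second has $R\le4\kappa$.

(ii) We have not determined whether the products $L\Delta$ and $L\log\log(1/\varepsilon)$ in Theorem 5 can be replaced by sums. The $\sqrt R$ bound for SOSD-I is proved for quadratics only. All results assume positive definite Hessians and exact arithmetic.
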